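# One Induction for Agent-UCT: A Short Proof of Logarithmic Whole-Tree Regret under Adaptive Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

AgentUCT subtracts a forecast of uncached work from the UCT index. Li et al. (2026) proved that its cumulative quality regret on a finite fixed-reward tree is $O(\log T)$, however the bounded forecasts adapt. Their proof uses an exploration-window lemma, an induction showing that every workflow is evaluated, and a second induction bounding regret. We prove the same theorem by one elementary induction, with no exploration lemma and no coverage time. The analysis gives the value $2$ to every workflow that has not yet been evaluated. A branch's price is then at most a fixed multiple of its average deficit against these values, and the exploration bonus absorbs price and deficit together. The hypotheses are unchanged, the coefficient of the logarithm is smaller, and coverage follows as a corollary.

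## 1 Introduction

A price can hide a good branch. AgentUCT charges each branch for the work that its next evaluation is predicted to need. A branch that is rarely selected may keep both a high price and a poor mean, even if it contains the best workflow. A regret proof must show that neither handicap lasts.

UCT selects a child at each node by its mean return plus an exploration bonus (Kocsis and Szepesvári 2006). Li et al. (2026) add the price and treat the two handicaps in turn. They first construct a time by which every workflow is cached and all prices are zero. They then wait until the best child has an accurate mean. Both stages need lower bounds on visit counts. We ask whether one invariant can handle both handicaps without such bounds.

The proof rests on three observations:

- When unevaluated workflows are valued at $2$, a branch with a positive price has average deficit at least one. Any bound on the deficit therefore also bounds the price.
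- A logarithmic deficit is $O(\sqrt n)$ after $n$ visits. Once the parent's count passes a constant, the bonus covers both deficit and price for every $n\ge1$.
- The index is then an upper bound on the assigned value, so the usual UCB count bounds the deficit of the parent.

The model and the theorem are due to Li et al. The contribution here is the proof, which invokes no earlier lemma or theorem.

## 2 Cache State and Priced Selection

### 2.1 Workflows, resources and forecasts

Let $\mathcal X$ be a finite nonempty set of finite action sequences, none a proper prefix of another. Its elements are the *terminal workflows*. Their prefixes form a tree with root $\varnothing$, depth $D$ and at most $k$ children per node. We write $pa$ for a child of $p$, $p\preceq v$ when $p$ is a prefix of $v$, and $\mathcal X(p)$ for the terminals extending $p$. Rewards come from a fixed table $f:\mathcal X\to[0,1]$.

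Terminal $x$ needs a finite set $\mathcal D(x)$ of resources, which in the application are query–prefix pairs. Put $\mathcal R=\bigcup_x\mathcal D(x)$. The initial cache $K_1$ is arbitrary. Evaluation $t$ runs a terminal $x_t$ and saves its resources:
$$K_{t+1}=K_t\cup\mathcal D(x_t).\tag{1}$$
The *price* of a child before evaluation $t$ is its scaled cold-cost forecast,
$$P_t(pa)=\gamma\sum_{x\in\mathcal X(pa)}\rho_t(x\mid p,a)\sum_{r\in\mathcal D(x)\setminus K_t}\widehat w_{t,r}.\tag{2}$$
Here $\gamma\ge0$ is fixed, $\rho_t(\cdot\mid p,a)$ is a probability law on $\mathcal X(pa)$, and $0\le\widehat w_{t,r}\le M_r$ for fixed finite $M_r$. The laws and predictions may depend on the history in any way. Set $H=\gamma\sum_{r\in\mathcal R}M_r$.

### 2.2 Descent and raw backup

Evaluation $t$ descends from the root to a node $v_t$, and a rollout extends $v_t$ to some $x_t\in\mathcal X(v_t)$. The evaluation *visits* the nodes $p\preceq v_t$, and only these receive its reward. The statistics before evaluation $t$ are
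$$N_t(p)=\#\{s<t:p\preceq v_s\},\qquad S_t(p)=\sum_{s<t:\,p\preceq v_s}f(x_s).$$
Write $L_t(p)=\log(N_t(p)+1)$, and $Q_t(p)=S_t(p)/N_t(p)$ when $N_t(p)\ge1$.

Initially only the root is expanded. If the descent reaches an internal node $p$ with an unvisited child, it inserts one such child and stops at that child. Otherwise it moves to a child maximizing
$$I_t(p,a)=Q_t(pa)+c\sqrt{\frac{L_t(p)}{N_t(pa)}}-P_t(pa),\tag{3}$$
where $c>0$. It also stops on reaching a terminal. A history is *valid* if it follows these rules. Expansion order, rollouts and tie-breaking are unrestricted.

## 3 The Whole-Tree Guarantee

Put $V(p)=\max_{x\in\mathcal X(p)}f(x)$ and $V^*=V(\varnothing)$. The quality regret of $T$ evaluations is
$$R_Q(T)=\sum_{t=1}^T[V^*-f(x_t)].$$
Let $\delta\in(0,1]$ be the least positive gap $V(p)-V(pa)$, with $\delta=1$ if there is none.

**Theorem 1 (Logarithmic regret under adaptive cold costs; Li et al. 2026, Theorem 1).** *There are nonnegative constants $A_D$ and $B_D$, depending only on $k,D,\delta,c$ and $H$, such that every valid history of any finite length $T$ satisfies*
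$$R_Q(T)\le A_D\log(T+1)+B_D.\tag{4}$$

Our proof gives $A_D=(c^2/\delta)(k+k^2+\dots+k^D)$. The original proof has $4c^2/\delta^2$ in place of $c^2/\delta$.

### 3.1 One induction over an optimistic deficit

Call $p$ *covered at time $t$* if $\mathcal X(p)\subseteq\{x_1,\dots,x_{t-1}\}$. Define its *optimistic value* and *optimistic deficit* by
$$U_t(p)=\begin{cases}V(p),&p\text{ is covered at time }t,\\ 2,&\text{otherwise},\end{cases}\qquad E_t(p)=N_t(p)U_t(p)-S_t(p).\tag{5}$$
These quantities appear only in the analysis.

A covered child has price zero. An uncovered child has price at most $H$, and its mean lies at least one below its optimistic value. Every visited child therefore satisfies
$$P_t(pa)\le H\,[U_t(pa)-Q_t(pa)].\tag{6}$$
Thus pricing multiplies the downward bias of a mean by at most $1+H$. An induction on height tolerates this constant factor and gives $E_t(p)=O(L_t(p)+1)$ at every node. At the root, $E_{T+1}(\varnothing)\ge R_Q(T)$. Appendix B gives the argument in full.

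### 3.2 Coverage as a consequence

The optimistic deficit of the root grows linearly for as long as some workflow is missing. The same invariant therefore bounds the time needed to fill the cache.

**Corollary 1 (Uniform coverage).** *With the constants of Appendix B, every valid history of length $T>(A_D+B_D)^2$ evaluates every terminal.*

The proofs use only two properties of prices: they lie in $[0,H]$, and they vanish on covered children. Both results hence hold for any nonnegative price dominated by (2), including the NextC variant of Li et al. They also hold when other searches add entries to the cache, as in that paper's shared-cache theorem.

## 4 Related Work

**Regret in search trees.** The closest work is Li et al. (2026). Our decomposition (10) is theirs, with $U_t$ in place of $V$. Induction on subtree regret appears in Coquelin and Munos (2007, Theorem 1), who enlarge the bonus so that it covers the child's inductive regret bound. Lemma 2 applies that idea to the unmodified bonus, whose factor $\sqrt{L_t(p)}$ eventually provides the enlargement. Kong and Indelman (2026) also combine a burn-in with a bonus that dominates estimation error, in POMDP planning. Zhang et al. (2026) use subtree regret to obtain asymptotics for UCT on deterministic trees, with no price in the index. Counting selections of an inferior child against an optimistic index is the UCB argument of Auer, Cesa-Bianchi and Fischer (2002).

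**Optimism for unknown outcomes.** R-max gives maximal reward to unknown states (Brafman and Tennenholtz 2002). Azar, Osband and Munos (2017) bound regret by a surrogate built from optimistic values. Definition (5) borrows from both. Those algorithms compute their optimistic values, whereas AgentUCT never sees $U_t$. The step specific to our proof is to place the unknown value strictly above the reward range, which yields (6).

## 5 Discussion

Table 1 shows what replaces each part of the original argument.

*Table 1: Proof obligations in the two arguments.*

| Li et al. (2026), Appendices A and B | This proof |
|---|---|
| Local action streams and the exploration-window lemma | Not needed |
| Depth induction for a coverage time | Not needed |
| Waiting until all prices vanish | Inequality (6) |
| Second use of the window, to make the best child's bias small | $\log(n+1)\le\sqrt n$ |
| Depth induction for the deficit | Kept, with $U_t$ in place of $V$ |

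The additive constant remains very large, since its recursion takes one exponential per level. Such growth already occurs without prices: Orseau and Munos (2024), correcting an argument of Coquelin and Munos, prove a tower-of-exponentials lower bound for standard UCT. We make no claim that $B_D$ is optimal. As in the original theorem, rewards are fixed and cache entries persist. Li et al. report a Lean verification of their proof; the present proof has not been machine-checked.

## 6 Conclusion

Valuing unevaluated workflows above every real reward makes the cold-cost price part of the subtree deficit. One induction on that deficit gives both logarithmic quality regret and coverage.

## Supplementary Guide

Appendix A reads three facts off the rules of Section 2. Appendix B proves Theorem 1 and Corollary 1 from them. Throughout, a valid history of length $T$ is fixed, and states are indexed by $1\le t\le T+1$.

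## A Facts about Execution and Selection

**Lemma 1 (Valid histories).**

*(a) Each internal node equals $v_s$ for at most one $s$.*

*(b) If evaluation $s$ visits $pa$ and $N_s(pa)\ge1$, then all children of $p$ have positive counts at time $s$, and $a$ maximizes $I_s(p,\cdot)$.*

*(c) We have $0\le P_s(pa)\le H$, and $P_s(pa)=0$ if $pa$ is covered at time $s$.*

*Proof.* (a) A descent stops at an internal node only when it inserts that node.

(b) If some child had count zero, the descent would have entered an unvisited child. So none does, and rule (3) applies.

(c) Each inner sum in (2) lies in $[0,\sum_rM_r]$, and $\rho_s$ averages these sums. If $pa$ is covered, (1) gives $\mathcal D(x)\subseteq K_s$ for all $x\in\mathcal X(pa)$, so every inner sum is empty. ∎

## B Complete Proof of the Regret Bound

Definition (5) says that $U_t(p)$ is the largest reward below $p$ after each unevaluated terminal has its reward replaced by $2$. Hence
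$$V(p)\le U_t(p)\le U_s(p)\le2\quad(s\le t),\qquad U_t(p)=\max_aU_t(pa)\quad(p\text{ internal}).\tag{7}$$
Also $Q_s(p)\le V(p)$, because every reward backed up to $p$ comes from $\mathcal X(p)$.

**Lemma 2 (The priced index is optimistic).** *Let $n=N_s(pa)\ge1$. If $E_s(pa)\le C\sqrt n$ and $c\sqrt{L_s(p)}\ge(1+H)C$, then $I_s(p,a)\ge U_s(pa)$.*

*Proof.* Put $e=U_s(pa)-Q_s(pa)=E_s(pa)/n$, so that $0\le e\le C/\sqrt n$. By Lemma 1(c), a covered child has $P_s(pa)=0$. An uncovered child has $P_s(pa)\le H$ and $e\ge2-1=1$. In both cases $P_s(pa)\le He$, which is (6). Therefore
$$I_s(p,a)-U_s(pa)\ \ge\ c\sqrt{\frac{L_s(p)}{n}}-(1+H)e\ \ge\ \frac{c\sqrt{L_s(p)}-(1+H)C}{\sqrt n}\ \ge\ 0.\qquad∎$$

### B.1 The Induction on Height

Start from $A_0=B_0=0$ and put
$$m_d=\exp\!\left(\frac{(1+H)^2(A_d+B_d)^2}{c^2}\right),\qquad A_{d+1}=k\left(A_d+\frac{c^2}{\delta}\right),\qquad B_{d+1}=2+k(B_d+2m_d).$$
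Note that $m_d\ge1$. The *height* of a node is its greatest distance to a terminal below it. We show that every node $p$ of height at most $d$ satisfies
$$E_t(p)\le A_dL_t(p)+B_d\qquad\text{for all }t.\tag{8}$$

A terminal has $E_t=0$: either it is unvisited, or it is covered and all its returns equal its value. Now assume (8) for $d$, and let $p$ be an internal node of height at most $d+1$.

**Optimism.** We have $\log(1+y^2)\le y$ for $y\ge0$, since the left side vanishes at zero and has derivative $2y/(1+y^2)\le1$. So for a child with $n=N_s(pa)\ge1$, hypothesis (8) gives $E_s(pa)\le(A_d+B_d)\sqrt n$. Lemma 2 with $C=A_d+B_d$ yields
$$I_s(p,a)\ge U_s(pa)\qquad\text{whenever }N_s(pa)\ge1\text{ and }N_s(p)+1\ge m_d.\tag{9}$$

**Decomposition.** Fix $t$ and put $\Delta_a=U_t(p)-U_t(pa)\in[0,2]$. If $\Delta_a>0$, then $U_t(pa)<2$, so $pa$ is covered. In that case $\Delta_a$ equals $V(p)-V(pa)$ or $2-V(pa)$, and so $\Delta_a\ge\delta$.

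Each visit $s<t$ to $p$ contributes $U_t(p)-f(x_s)\le2$ to $E_t(p)$. By Lemma 1(a), all but at most one of these visits continue to a child. Grouping them by child gives
$$E_t(p)\le2+\sum_a\bigl[N_t(pa)\Delta_a+E_t(pa)\bigr].\tag{10}$$

**Counting.** We claim that each child satisfies
$$N_t(pa)\Delta_a\le\frac{c^2}{\delta}L_t(p)+2m_d.\tag{11}$$
This is immediate if $\Delta_a=0$ or $N_t(pa)\le m_d$. Otherwise let $s<t$ be the last visit to $pa$, and put $n=N_s(pa)=N_t(pa)-1$. Then $N_s(p)+1\ge n+1>m_d\ge1$, and in particular $n\ge1$.

Choose $a^*$ with $U_t(pa^*)=U_t(p)$. By Lemma 1(b), $N_s(pa^*)\ge1$ and $a$ maximizes the index at time $s$. Together with (7) and (9), this gives
$$U_t(p)\le U_s(pa^*)\le I_s(p,a^*)\le I_s(p,a)\le U_t(pa)+c\sqrt{\frac{L_t(p)}{n}}.$$
The last step uses $Q_s(pa)\le V(pa)\le U_t(pa)$, $P_s(pa)\ge0$ and $L_s(p)\le L_t(p)$. Thus $n\Delta_a^2\le c^2L_t(p)$, and so $n\Delta_a\le c^2L_t(p)/\delta$. Adding $\Delta_a\le2m_d$ for the last visit proves (11).

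Substitute (11) and the children's bounds (8) into (10). Since $L_t(pa)\le L_t(p)$,
$$E_t(p)\le2+k\left[\Bigl(A_d+\frac{c^2}{\delta}\Bigr)L_t(p)+B_d+2m_d\right]=A_{d+1}L_t(p)+B_{d+1}.$$
This completes the induction.

### B.2 Regret and Coverage at the Root

*Proof of Theorem 1.* The root has height $D$, count $N_{T+1}(\varnothing)=T$ and optimistic value at least $V^*$. By (8),
$$R_Q(T)=TV^*-S_{T+1}(\varnothing)\le E_{T+1}(\varnothing)\le A_D\log(T+1)+B_D.$$
The constants were defined from $k,D,\delta,c$ and $H$ alone, so they serve for all histories and horizons. ∎

*Proof of Corollary 1.* If a terminal is still unevaluated after $T\ge1$ evaluations, then $U_{T+1}(\varnothing)=2$. Rewards are at most one, so $T\le E_{T+1}(\varnothing)\le(A_D+B_D)\sqrt T$. Hence $T\le(A_D+B_D)^2$. ∎

## References

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time Analysis of the Multiarmed Bandit Problem. *Machine Learning* 47: 235–256.

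Azar, M. G.; Osband, I.; and Munos, R. 2017. Minimax Regret Bounds for Reinforcement Learning. In *ICML*. arXiv:1703.05449.

Brafman, R. I.; and Tennenholtz, M. 2002. R-max: A General Polynomial Time Algorithm for Near-Optimal Reinforcement Learning. *Journal of Machine Learning Research* 3: 213–231.

Coquelin, P.-A.; and Munos, R. 2007. Bandit Algorithms for Tree Search. arXiv:cs/0703062.

Kocsis, L.; and Szepesvári, C. 2006. Bandit Based Monte-Carlo Planning. In *ECML*, 282–293.

Kong, D.; and Indelman, V. 2026. Finite-Time Analysis of MCTS in Continuous POMDP Planning. arXiv:2605.07703.

Li, Y.; Liu, H.; Shao, D.; Wang, Y.; Chen, X.; Wan, D.; Volkov, S.; Wang, B.; Sun, Z.; Liu, S.; Luo, Y.; and Zhang, X. 2026. Agent-UCT: Upper Confidence Bounds Applied to Trees for Cost-Aware Agentic Workflow Optimization. arXiv:2607.24162.

Orseau, L.; and Munos, R. 2024. Super-Exponential Regret for UCT, AlphaGo and Variants. arXiv:2405.04407.

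Zhang, X.; Zhou, Z.; Hu, Z.; Feng, Y.; Hao, H.; Qi, Y.; and Qu, C. 2026. MCTS Is Counting the Wrong Thing: Learning Exploration Counts for LLM Reasoning. arXiv:2611.22301.
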